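# A Single-Arc Proof of Submodularity for Facility Locations of Dynamic Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discrete-time dynamic flow network, and let $\mathsf{flow}_t(S)$ be the largest number of evacuees who can reach a set $S$ of facilities by time $t$. Suriya, Suppakitpaisarn, Chaidee and Sukkasem showed that $\mathsf{flow}_t$ is monotone and submodular, a fact that also follows from a classical theorem of Megiddo. We prove it directly from the definitions, without the max-flow min-cut theorem, augmenting paths or flow decomposition. We allow evacuees to stop short of a facility. Among the best plans for a set of facilities, we choose one closest to a given best plan for a superset. Changing a single arc by one unit shows that the chosen plan is best for both sets, and submodularity follows in one line.

**Keywords and phrases** Dynamic Networks, Facility Location, Preflows, Submodular Functions

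## 1 Introduction

Facility location in a dynamic flow network [2] asks where to place shelters when every road has a capacity and a transit time. Suriya et al. [13] studied this question under a deadline $t$. Their main theorem [13, Theorem 9] says that $\mathsf{flow}_t(S)$, the number of people who can be brought to the facilities $S$ in time, is submodular in $S$. This gives guarantees for greedy algorithms that choose the facilities. Their proof builds nested families of path flows with the Ford–Fulkerson algorithm and then applies flow decomposition in a residual graph.

The property has a longer history. Megiddo [7] proved that the maximum flow into a set of sinks of a static network is submodular, and this result applies to time-expanded networks. Submodularity also underlies the work of Hoppe and Tardos [5] on dynamic transshipments. Skutella [12, Section 4] gave a proof for continuous time, based on decomposing minimum cost circulations.

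The shortest earlier proof that we know uses cuts; see [1, Section 10.4] and [12, Section 4]. It expresses each flow value as a minimum cut, checks that cut capacity is submodular, and takes the union and intersection of two minimum cuts. It is short once the max-flow min-cut theorem is granted. That theorem needs its own proof, normally consisting of weak duality, augmentation along a residual path, and the construction of a tight cut by reachability.

### 1.1 Our Contributions

We give a proof of the full theorem of [13] that uses no theorem about flows. It is about as long as the part of the cut proof that remains *after* the max-flow min-cut theorem has been established. We work with plans that may leave evacuees at any node of the time-expanded network, and we make one observation:

> Fix a plan $g$ and a set $X$ of nodes. Among the plans that bring the most evacuees to $X$, one closest to $g$ leaves no more evacuees than $g$ at each node outside $X$.

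We apply this twice. With $g=0$, it shows that plans and ordinary flows have the same optimal value. With $g$ optimal for a superset of $X$, it gives one plan that is optimal for both sets.

Several ingredients are borrowed. Our plans are the preflows of Karzanov [6], and a change on one arc is a push, as in Goldberg and Tarjan [4]. Flows that are simultaneously optimal for nested sets of sinks go back to Gale [3], Minieka [8] and Megiddo [7]. Deducing submodularity from a simultaneous optimum is the usual argument for the rank function of a matroid [11]. Choosing a closest optimum is a familiar device in exchange arguments; see, for example, [9]. Our contribution is to make this choice among preflows, where one arc does the job that otherwise needs a path or a cut. We are not aware of an earlier proof of the theorem along these lines.

### 1.2 Paper Organization

Section 2 fixes the model and the notation. Section 3 proves the theorem. Section 4 comments on the scope of the argument.

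## 2 Preliminaries

### 2.1 Problem Definition

We use the model of [13]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph. A vertex $v$ initially holds $\mathsf n(v)$ evacuees, and an edge $e$ has capacity $\mathsf c(e)$ and transit time $\mathsf d(e)$. These numbers and the deadline $t$ are nonnegative integers. Put $n=\sum_v \mathsf n(v)$.

For $S\subseteq\mathcal V$, the *time-expanded network* $G_t(S)$ has a source $x^*$, a sink $\zeta^*$, nodes $v(i)$ for $v\in\mathcal V$ and $0\le i\le t$, and facility nodes $S^*=\{u^*:u\in S\}$. Its arcs are as follows.

| Arc | Range | Capacity |
|---|---|---|
| $(x^*,v(0))$ | $v\in\mathcal V$ | $\mathsf n(v)$ |
| $(v(i),v(i+1))$ | $v\in\mathcal V$, $0\le i<t$ | $\infty$ |
| $(v(i),v'(i+\mathsf d(e)))$ | each direction $(v,v')$ of $e\in\mathcal E$, $0\le i\le t-\mathsf d(e)$ | $\mathsf c(e)$ |
| $(u(i),u^*)$ | $u\in S$, $0\le i\le t$ | $\infty$ |
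| $(u^*,\zeta^*)$ | $u\in S$ | $\infty$ |

The last family is misprinted as $(x^*,\zeta^*)$ in Section 2.1 of [13]; we use the form in its Section 3. Loops, if any, have no effect on flow values and are deleted.

A *flow* assigns a nonnegative integer to each arc, respects the capacities, and has equal inflow and outflow at each node other than $x^*$ and $\zeta^*$. Its *value* is the inflow at $\zeta^*$. We write $\mathsf{flow}_t(S)$ for the largest value of a flow in $G_t(S)$.

The two location problems of [13] are the following.

▶ **Problem 1.** *Given $\kappa$, maximize $\mathsf{flow}_t(S)$ subject to $|S|=\kappa$.*

▶ **Problem 2.** *Minimize $|S|$ subject to $\mathsf{flow}_t(S)=n$.*

### 2.2 Flows and Evacuation Plans

Let $H=(W,E)$ be the network $G_t(\mathcal V)$ with $\zeta^*$ deleted. It does not depend on $S$. All evacuees start at the source, so we put $b(x^*)=n$ and $b(w)=0$ for every other node $w$.

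▶ **Definition 1.** *For $f:E\to\mathbb Z_{\ge0}$, the **load** of $w\in W$ is*

$$r_f(w)=b(w)+\sum_{e\text{ entering }w}f(e)-\sum_{e\text{ leaving }w}f(e).\tag{1}$$

*Write $r_f(X)=\sum_{w\in X}r_f(w)$. We call $f$ a **plan** if it respects the capacities and all its loads are nonnegative. A plan is **optimal for $X$** if it maximizes $r_f(X)$ among all plans.*

The load counts the evacuees who end at a node. Every plan has $r_f(W)=n$, because each arc enters one node and leaves one node. Optimal plans exist, because $f=0$ is a plan and $r_f(X)\in\{0,\dots,n\}$ for every plan.

Flows in $G_t(S)$ correspond exactly to plans with zero load outside $S^*\cup\{x^*\}$, and the value of the flow is $r_f(S^*)$. This is only a change of notation. For $u\in S$, the flow on $(u^*,\zeta^*)$ is recorded as the load of $u^*$. For $u\notin S$, zero load at $u^*$ means that the arcs entering it are unused. At $v(i)$, zero load is flow conservation. The load of $x^*$ is automatically nonnegative, since its outgoing capacities sum to $n$.

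### 2.3 Submodular Functions

▶ **Definition 2.** *A function $F:2^{\mathcal V}\to\mathbb R$ is **monotone** if $F(S)\le F(S')$ whenever $S\subseteq S'$. It is **submodular** if $F(S\cup\{k\})-F(S)\ge F(S'\cup\{k\})-F(S')$ whenever $S\subseteq S'$ and $k\notin S'$.*

Suppose that $F$ has both properties and $F(\emptyset)=0$. The greedy algorithm repeatedly adds an element that increases $F$ the most. After $\kappa$ steps, its value is at least $1-1/e$ times the best value of a set of size $\kappa$ [10]. If $F$ is integer-valued and $F(\mathcal V)=n\ge1$, it reaches the value $n$ with at most $1+\ln n$ times the minimum number of elements [14]. These results turn Theorem 5 below into the guarantees of [13] for Problems 1 and 2. They play no part in its proof.

## 3 Proof for Submodularity Property

We begin with the observation announced in the introduction.

▶ **Lemma 3.** *For every plan $g$ and every $X\subseteq W$, some plan $p$ is optimal for $X$ and satisfies $r_p(w)\le r_g(w)$ for all $w\notin X$.*

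**Proof.** Among the plans optimal for $X$, choose $p$ to minimize the nonnegative integer $\sum_{e\in E}|p(e)-g(e)|$. Suppose that $r_p(w)>r_g(w)$ for some $w\notin X$. By (1), either an arc $e$ entering $w$ has $p(e)>g(e)$, or an arc $e$ leaving $w$ has $p(e)<g(e)$.

Move $p(e)$ one unit towards $g(e)$, which keeps it between $0$ and the capacity of $e$. The load of $w$ falls by one and remains at least $r_g(w)\ge0$. The load of the other end of $e$ rises by one, and no other load changes. The result is therefore a plan that is still optimal for $X$ and is closer to $g$, a contradiction. ◀

The first application shows that allowing evacuees to stop early does not change the optimum.

▶ **Proposition 4.** *For every $S\subseteq\mathcal V$, $\mathsf{flow}_t(S)$ is the maximum of $r_f(S^*)$ over all plans $f$.*

**Proof.** Every flow in $G_t(S)$ is a plan. Conversely, Lemma 3 with $g=0$ and $X=S^*$ gives an optimal plan with zero load outside $S^*\cup\{x^*\}$, that is, a flow in $G_t(S)$. ◀

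The second application gives the main theorem.

▶ **Theorem 5** ([13, Theorem 9]). *The function $\mathsf{flow}_t$ is monotone, and for all $S\subseteq S'\subseteq\mathcal V$ and $k\in\mathcal V$,*

$$\mathsf{flow}_t(S\cup\{k\})-\mathsf{flow}_t(S)\ \ge\ \mathsf{flow}_t(S'\cup\{k\})-\mathsf{flow}_t(S').$$

**Proof.** Loads are nonnegative, so Proposition 4 gives monotonicity. This also settles the case $k\in S'$.

Let $k\notin S'$ and $T=S'\cup\{k\}$. Take a plan $g$ optimal for $T^*$, and let $p$ be given by Lemma 3 with $X=S^*$. Every node outside $T^*$ is outside $S^*$, so

$$r_p(T^*)=n-r_p(W\setminus T^*)\ \ge\ n-r_g(W\setminus T^*)=r_g(T^*).$$

Thus $p$ is optimal for both $S^*$ and $T^*$. By Proposition 4, $\mathsf{flow}_t(U)\ge r_p(U^*)$ for every $U\subseteq\mathcal V$, with equality for $U=S$ and $U=T$. Hence

$$\mathsf{flow}_t(S\cup\{k\})-\mathsf{flow}_t(S)\ \ge\ r_p(k^*)\ \ge\ \mathsf{flow}_t(T)-\mathsf{flow}_t(S').\qquad ◀$$

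## 4 Concluding Remarks

We have derived the monotonicity and submodularity of $\mathsf{flow}_t$ from one exchange on one arc. The simplification comes from relaxing flow conservation. A flow must be changed along a whole path or cycle, so a proof that modifies flows has to find one. A plan can be changed on a single arc, and the extremal choice of $p$ makes that first change a contradiction.

Lemma 3 uses nothing about the structure of $H$. The proof therefore applies unchanged to one-way roads, to time-dependent capacities, and to limits on waiting at vertices.

It also applies to real capacities, populations and flow values, with two changes in Lemma 3. Move $p(e)$ by $\min\{r_p(w)-r_g(w),\,|p(e)-g(e)|\}$ instead of by one unit. For the existence of $p$, note that maximizing $r_f(X)$ and then minimizing the distance to $g$ are feasible linear programs with finite optima, so both optima are attained.

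The argument does need a finite network. We make no claim about continuous time with irrational transit times, for which we refer to [12].
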